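# A Computational Phase Transition in Approximate Distributionally Robust RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2026) replace the Kullback–Leibler adversary in the robust Bellman equation by a standard-deviation penalty, and learn the solution with Mean-Variance Stochastic Approximation (MVSA). We ask for which discount factors $\gamma$ and radii $\delta$ this substitution makes the problem easier. If $\gamma\sqrt{1+2\delta}<1$, the approximate operator is a contraction, and MVSA converges and obeys a central limit theorem. This enlarges the known range of radii by the factor $(1+\gamma)/(1-\gamma)$, and the threshold is sharp. As soon as $\gamma\sqrt{1+2\delta}>1$, the equation simulates arbitrary cyclic arithmetic circuits, even with a single action. Every nonempty compact semialgebraic set then occurs as its solution set, and MVSA can fail to converge almost surely although its target is unique. Solving the equation is PPAD-complete at constant accuracy, and FIXP-complete exactly, up to a second sharp threshold $\gamma(1+\sqrt{1+2\delta})=2$. From there on, deciding whether a solution exists is $\exists\mathbb R$-complete. The exact robust equation remains a contraction throughout.

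## 1 Introduction

We study discounted Markov decision processes (MDPs) in which an adversary may move each transition law within a Kullback–Leibler (KL) ball of radius $\delta$. In distributionally robust reinforcement learning (DRRL), this inner optimization makes Bellman updates costly and hard to estimate from single samples. Wang and Zhang (2026) therefore expand it to first order and solve

$$U(z)=r(z)+\gamma\,\mathbb E_z[v[U](X)]-\gamma\sqrt{2\delta\,\mathrm{Var}_z(v[U](X))}.\tag{1.1}$$

Here $z$ is a state-action pair, $X$ is the nominal next state, and $v[U]$ is the maximum of $U$ over actions. Their algorithm, MVSA, tracks the two moments in (1.1) with one sample per update. Its guarantees assume $\gamma(1+\sqrt{2\delta})<1$, and they leave a sharper condition open.

One evaluation of the right side of (1.1) is cheap. However, the expansion discards monotonicity, which is what makes the exact equation easy to solve. This raises a question that appears not to have been asked: *when is the approximate equation actually easier than the exact one?*

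We answer it for every pair $(\gamma,\delta)$, in the worst case over models. There are two critical radii,

$$\delta_1=\frac{1-\gamma^2}{2\gamma^2},\qquad \delta_2=\frac{2(1-\gamma)}{\gamma^2}.$$

| Radius | Solution set of (1.1) | Stabilized MVSA | Computation for fixed $\gamma,\delta$ |
|---|---|---|---|
| $\delta<\delta_1$ | one point | converges | polynomial time |
| $\delta=\delta_1$ | nonempty, possibly infinite | converges | polynomial in size and inverse residual |
| $\delta_1<\delta<\delta_2$ | any nonempty compact semialgebraic set | bounded, may not converge | PPAD-complete; FIXP-complete exactly |
| $\delta\ge\delta_2$ | possibly empty | may be unbounded | existence is $\exists\mathbb R$-complete |

The first row rests on a short Cauchy–Schwarz argument. Our main result is that the equation becomes universal immediately above $\delta_1$. The difficulty is that each state contributes only a concave, translation-equivariant function, and every transition is damped by $\gamma$. Moreover, the usable linear regimes are bounded, so a simulated circuit could acquire spurious solutions outside them. We show that one state with a self-loop computes a skew tent map. Its iterates amplify small signals and shrink large ones, which overcomes both problems.

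### 1.1 Literature Review

**Robust and risk-averse dynamic programming.** The theories of Iyengar (2005), Nilim and El Ghaoui (2005) and Ruszczyński (2010) rely on monotone operators. The expansion behind (1.1) is due to Lam (2016). The non-monotonicity of mean–standard-deviation functionals is classical (Artzner et al., 1999), and factors like $\sqrt{1+2\delta}$ are familiar from $\chi^2$-robust optimization (Duchi and Namkoong, 2021). The closest work, and the best result we know for (1.1), is Wang and Zhang (2026).

**Computational complexity.** Hardness is known for deviation measures of the *total* reward (Mannor and Tsitsiklis, 2011; Baier et al., 2024) and for absolute value equations with arbitrary coefficients (Mangasarian, 2007). These results do not cover a nested equation with stochastic coefficients and fixed discount. Simulating circuits by gadgets comes from equilibrium computation (Daskalakis et al., 2009; Etessami and Yannakakis, 2010), and our universality theorem is in the spirit of Datta (2003).

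**Stochastic approximation.** Like Wang and Zhang, we obtain the central limit theorem from Mokkadem and Pelletier (2006). Avoidance of unstable equilibria goes back to Pemantle (1990) and Brandière and Duflo (1996); see Qiu et al. (2026) for a pathwise treatment. Since the slow iterate of MVSA has no noise of its own, we analyze our example directly, using a change of variables in the style of Konda and Tsitsiklis (2004). The example is a negative-feedback ring, a classical source of instability (Thron, 1991).

## 2 The Robust MDP and Its First-Order Approximation

Fix $\gamma\in(0,1)$ and $\delta>0$. A *model* consists of finite state and action sets $\mathcal S,\mathcal A$, a reward $r$ on $\mathcal Z=\mathcal S\times\mathcal A$, and a nominal kernel $P_0$. Write $d=|\mathcal Z|$, $r_{\max}=\|r\|_\infty$ and $v[U](s)=\max_{a'}U(s,a')$. The robust Q-function $Q^*$ is the fixed point of

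$$\mathcal T[U](z)=r(z)+\gamma\inf\{\mathbb E_P[v[U](X)]:D_{\rm KL}(P\|P_0(\cdot|z))\le\delta\}.$$

This is a $\gamma$-contraction in $\|\cdot\|_\infty$ for every $\delta$.

For a bounded random variable $Y$ and a safety parameter $\varepsilon\ge0$, put

$$\rho_\varepsilon(Y)=\mathbb EY-\sqrt{2\delta(\mathrm{Var}\,Y+\varepsilon)},\qquad \mathcal R_\varepsilon[U](z)=r(z)+\gamma\rho_\varepsilon(v[U](X)),\quad X\sim P_0(\cdot|z).$$

We drop the subscript when $\varepsilon=0$, so (1.1) reads $U=\mathcal R[U]$. The *residual* of $U$ is $\|\mathcal R[U]-U\|_\infty$. Finally, let

$$\kappa=\sqrt{1+2\delta},\qquad L_1=\gamma\kappa,\qquad L_2=\gamma(1+\kappa)/2.$$

Then $L_2<L_1$, and $L_i<1$ is equivalent to $\delta<\delta_i$.

## 3 Sharp Thresholds for the Approximate Bellman Equation

**Theorem 1.**

1. $\mathcal R_\varepsilon$ is $L_1$-Lipschitz in $\|\cdot\|_\infty$. The operator $\mathcal R$ has exactly one fixed point in every model if and only if $L_1<1$.
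2. For each $\varepsilon\ge0$, the operator $\mathcal R_\varepsilon$ has a fixed point in every model if and only if $L_2<1$.

The proof is in Appendix A. At $\gamma=0.99$, the condition of Wang and Zhang allows $\delta<5.1\times10^{-5}$, while $\delta_1\approx0.0102$ and $\delta_2\approx0.0204$.

### 3.1 The Mechanism: A Skew Tent Map

Let $\lambda(p)=\sqrt{2\delta p(1-p)}-p$. If $Y$ equals $y$ with probability $p$ and $x$ otherwise, then $\rho(Y)$ equals

$$\rho^p(y,x)=x+\min\{-\lambda(p)(y-x),\ (2p+\lambda(p))(y-x)\}.\tag{3.1}$$

Thus raising a rare good outcome can lower the value.

The number $1+2\lambda(p)$ is the inner product of $(1,\sqrt{2\delta})$ with the unit vector $(1-2p,2\sqrt{p(1-p)})$. Hence $\lambda$ has maximum $\lambda_*=(\kappa-1)/2$, attained at $p_*=(1-1/\kappa)/2$. Also $\lambda(0)=0$, and $\lambda'>0$ on $(0,p_*)$ by strict concavity.

**Lemma 1.** Let $p\in(0,p_*]$ and $\lambda=\lambda(p)$ satisfy $\gamma(1+\lambda)<1$. Put

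$$A=\frac{\gamma\lambda}{1-\gamma-\gamma\lambda},\qquad B=\frac{\gamma(2p+\lambda)}{1-\gamma+\gamma(2p+\lambda)}\in(0,1).$$

For $M>0$ and $o=(1+A)M$, the equation

$$x=\gamma\lambda o+\gamma\rho^p(y+o,x)\tag{3.2}$$

has the unique solution $x=T_M(y):=\min\{-Ay,\ By+(A+B)M\}$. In particular, $T_M(y)=-Ay$ for $y\ge-M$, and $T_M\le AM$.

Since $L_1=\gamma(1+2\lambda_*)$ and $L_2=\gamma(1+\lambda_*)$, the largest available gain $A$ passes $1$ at $\delta_1$ and becomes infinite at $\delta_2$.

## 4 The Convergence Threshold of MVSA

Let $\phi(y)=(y,y^2)$ and $\Phi(m,g)=m-\sqrt{2\delta(g-m^2+\varepsilon)}$. MVSA starts from $U_1=0$ and $\theta_1(z)=(0,1)$. It draws independent samples $X_{n+1}(z)\sim P_0(\cdot|z)$ and iterates

$$\begin{aligned}U_{n+1}(z)&=(1-\alpha_n)U_n(z)+\alpha_n\big(r(z)+\gamma\Phi(\theta_n(z))\big),\\ \theta_{n+1}(z)&=(1-\beta_n)\theta_n(z)+\beta_n\,\phi\big(v[U_n](X_{n+1}(z))\big).\end{aligned}$$

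**Assumption 1.** $\alpha_n=a/(n+a)$ and $\beta_n=b/(n+a)^\tau$, where $a$ is a positive integer, $\tau\in(1/2,1)$ and $0<b\le(1+a)^\tau$.

**Theorem 2.** Let $\varepsilon>0$, and let Assumption 1 hold.

1. If $L_1\le1$, then in every model $\mathcal R_\varepsilon$ has a unique fixed point $U^*_\varepsilon$, and $U_n\to U_\varepsilon^*$ almost surely. If moreover $2a(1-L_1)>1$ and the greedy actions of $U^*_\varepsilon$ are unique, then $\sqrt n(U_n-U^*_\varepsilon)\Rightarrow\mathcal N(0,a\Sigma)$, with $\Sigma$ given by (B.2).
2. If $L_1>1$, there is a one-action model in which $\mathcal R_\varepsilon$ has a unique fixed point and $U_n$ almost surely does not converge. The model does not depend on $a,b,\tau$.
3. If $L_2<1$, the iterates are bounded in every model. If $L_2\ge1$, they are almost surely unbounded in a two-state model.

The proof is in Appendix B.

*Remark 1.* The convergence experiment of Wang and Zhang uses $\gamma=0.7$, $\delta=0.1$ and $a=3$. Their contraction condition fails there, since $\gamma(1+\sqrt{2\delta})\approx1.013$. The parameter conditions of Theorem 2(1) hold, since $L_1\approx0.767$.

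## 5 Universality and Computational Complexity

Write $[t]=\max\{-1,\min\{1,t\}\}$.

**Definition 1.** A *clipped circuit* has variables $x_1,\dots,x_n$ and, for each $i$, one equation of the form

$$x_i=c_i\in[-1,1],\qquad x_i=[x_j+x_k],\qquad x_i=[x_jx_k],\qquad\text{or}\qquad x_i=[\max\{x_j,x_k\}].$$

Cycles are allowed.

**Theorem 3.** Fix $(\gamma,\delta)$ with $L_1>1$. For every clipped circuit with $n$ variables, there is a one-action model with $O(n)$ states, each having at most three successors, with the following property. Restriction to $n$ designated states maps the fixed points of $\mathcal R$ homeomorphically onto the solutions of the circuit. If $\gamma$, $\delta$ and the constants $c_i$ are rational, the model is rational and computable in polynomial time.

**Corollary 1.** Let $L_1>1$.

1. Every nonempty compact semialgebraic set is the homeomorphic image, under a coordinate projection, of the fixed-point set of $\mathcal R$ in a one-action model.
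2. There is a family of one-action models with common states and rewards, each with a unique fixed point, on which no estimator is uniformly consistent. For every sample size, every estimator has $\|\cdot\|_\infty$-error at least $1$ with probability at least $1/3$ in some member of the family.

Recall that PPAD and FIXP are the complexity classes of approximate and exact Brouwer fixed points. The class $\exists\mathbb R\supseteq\mathrm{NP}$ is that of feasibility of real polynomial systems.

**Theorem 4.** Fix rational $\gamma,\delta$. The input is a rational model with $r_{\max}\le1$.

1. If $L_1<1$, the fixed point can be computed within $\eta$ in time polynomial in the input size and $\log(1/\eta)$. If $L_1=1$, residual $\eta$ can be reached in time polynomial in the input size and $1/\eta$.
2. If $L_2<1<L_1$, there is a constant $\eta_0(\gamma,\delta)>0$ such that reaching residual $\eta_0$ is PPAD-complete. Computing an exact fixed point is FIXP-complete.
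3. If $L_1>1$, deciding whether there is more than one fixed point is $\exists\mathbb R$-complete.
4. If $L_2\ge1$, deciding whether there is a fixed point is $\exists\mathbb R$-complete.

All hardness statements hold with one action and at most three successors per state.

Proofs are in Appendices C and D. By parts 3 and 4, beyond the respective thresholds there is no polynomial-time, model-by-model criterion for uniqueness or existence unless $\mathrm P=\exists\mathbb R$.

## 6 Conclusion

The first-order robust Bellman equation is a reliable replacement for the exact one when $\gamma\sqrt{1+2\delta}<1$, which for $\gamma$ near one means roughly $\delta<1-\gamma$. Above that threshold, even policy evaluation is as hard as a general fixed-point problem.

These are worst-case statements, and structured models may tolerate much larger radii. We also leave open whether the dependence on $1/\eta$ can be made polylogarithmic on the critical line $L_1=1$.

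# Appendices

## A Proof of Theorem 1 and Lemma 1

**Lipschitz bound.** Let $D=Y-Y'$. The standard deviation is a seminorm, and $t\mapsto\sqrt{t^2+\varepsilon}$ is $1$-Lipschitz. By Cauchy–Schwarz,

$$|\rho_\varepsilon(Y)-\rho_\varepsilon(Y')|\le|\mathbb ED|+\sqrt{2\delta\,\mathrm{Var}\,D}\le\kappa\sqrt{\mathbb ED^2}\le\kappa\|D\|_\infty.\tag{A.1}$$

Since $v$ is nonexpansive, $\mathcal R_\varepsilon$ is $L_1$-Lipschitz. It therefore has a unique fixed point when $L_1<1$.

If $\varepsilon>0$, then $\sqrt{t^2+\varepsilon}$ has Lipschitz constant below $1$ on bounded intervals. The same calculation shows that, on each bounded set, $\mathcal R_\varepsilon$ has Lipschitz constant strictly below $L_1$.

**An invariant box.** A $[0,1]$-valued variable with mean $p$ has variance at most $p(1-p)$, so its $\rho$-value is at least $-\lambda(p)\ge-\lambda_*$. Consequently, $\ell\le Y\le u$ implies

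$$\ell-\lambda_*(u-\ell)-\sqrt{2\delta\varepsilon}\le\rho_\varepsilon(Y)\le u.$$

Suppose $L_2=\gamma(1+\lambda_*)<1$, and take

$$u=\max\Big\{1,\frac{r_{\max}}{1-\gamma}\Big\},\qquad \ell=-\max\Big\{1,\frac{r_{\max}+\gamma\lambda_*u+\gamma\sqrt{2\delta\varepsilon}}{1-L_2}\Big\}.$$

Then

$$\ell\le Y\le u\quad\Longrightarrow\quad \ell\le r(z)+\gamma\rho_\varepsilon(Y)\le u.\tag{A.2}$$

So $\mathcal R_\varepsilon$ maps $[\ell,u]^d$ into itself, and Brouwer's theorem gives a fixed point.

**Proof of Lemma 1.** By (3.1), the left side of (3.2) minus its right side is the maximum of two affine functions of $x$. Both have slope at least $1-\gamma-\gamma\lambda>0$, so the unique solution is the smaller of their zeros. The first zero is $-Ay$. The second is affine in $y$ with slope $B$. They coincide at $y=-M$, where $x=y+o=AM$. ∎

**Networks.** A *network* is a finite system of node equations $x_i=r_i+\gamma\rho(Y_i)$. Node $i$ has at most three outgoing edges $e$, each with a probability $p_e$, a target node $j(e)$ and an offset $o_e$. The variable $Y_i$ equals $x_{j(e)}+o_e$ with probability $p_e$. A node with equation (3.2) is a *tent node*, and one with equation $x=\gamma x$ is a *zero node*.

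A network defines a one-action model whose states are its nodes and edges:

- Node $i$ has reward $r_i$ and moves to its outgoing edge $e$ with probability $p_e$.
- Edge $e$ has reward $r_{j(e)}+o_e$ and the same transition law as node $j(e)$.

Then $\mathcal R[U](e)=\mathcal R[U](j(e))+o_e$ for all $U$. Hence fixed points correspond exactly to solutions of the network, through $U(i)=x_i$ and $U(e)=x_{j(e)}+o_e$.

If $U$ has residual $\eta$, then $|U(e)-U(j(e))-o_e|\le2\eta$. By (A.1), its node values satisfy the network equations within $(1+2\kappa)\eta$.

**Non-uniqueness.** If $L_1\ge1$, choose $p\in(0,p_*]$ with $\gamma(1+2\lambda(p))=1$, so that $A=1$. The network $x_1=T_1(x_2)$, $x_2=T_1(x_1)$ has the solutions $(t,-t)$ for all $|t|\le1$.

**Non-existence.** If $L_2\ge1$, choose $p$ with $\gamma(1+\lambda(p))\ge1$. By (3.1), the function $x\mapsto\gamma\rho^p(y,x)-x$ is nondecreasing for $x\le y$ and decreases to $-\infty$ for $x\ge y$. Therefore

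$$\max_x\{\gamma\rho^p(y,x)-x\}=-(1-\gamma)y,\tag{A.3}$$

and $x=\gamma\rho^p(y,x)$ is solvable if and only if $y\le0$.

Take an absorbing state with reward larger than $\gamma\sqrt{2\delta\varepsilon}$, so that its value $y$ is positive. Add a state with reward $0$ that moves to it with probability $p$ and otherwise stays. Since $\rho_\varepsilon\le\rho$, (A.3) shows that $\mathcal R_\varepsilon$ has no fixed point. ∎

## B Proof of Theorem 2

### B.1 Tracking, Boundedness and Convergence

Let $\hat P_1=P_0$, and let $\hat P_{n+1}(\cdot|z)$ be $(1-\beta_n)\hat P_n(\cdot|z)$ plus mass $\beta_n$ at $X_{n+1}(z)$. Since $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$, these Robbins–Monro averages converge to $P_0$ almost surely.

On the event that $U_n$ is bounded, $\theta_n$ is bounded and $U_{n+1}-U_n=O(\alpha_n)=o(\beta_n)$. The error $E_n=\theta_n-\hat P_n\phi(v[U_n])$ satisfies

$$E_{n+1}=(1-\beta_n)E_n-\hat P_{n+1}\big(\phi(v[U_{n+1}])-\phi(v[U_n])\big)=(1-\beta_n)E_n+o(\beta_n),$$

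so $E_n\to0$. The map $\Phi$ is uniformly continuous on bounded subsets of $\{g\ge m^2\}$. Hence, almost surely on this event,

$$\theta_n-P_0\phi(v[U_n])\to0,\qquad U_{n+1}=U_n+\alpha_n\big(\mathcal R_\varepsilon[U_n]-U_n+o(1)\big).\tag{B.1}$$

**Part 3.** Let $L_2<1$. The pair $(0,1)$ consists of the first two moments of the uniform law on $\{-1,1\}$. By induction and (A.2), $U_n\in[\ell,u]^d$ and each $\theta_n(z)$ is the moment pair of a law on $[\ell,u]$.

For $L_2\ge1$, use the two-state model of Appendix A. On the event that $U_n$ is bounded, (B.1) makes the absorbing coordinate converge to $y>0$. By (A.3), the other coordinate eventually decreases by at least $\alpha_n(1-\gamma)y/2$ at step $n$. Since $\sum\alpha_n=\infty$, the event is null.

**Part 1.** If $L_1\le1$, then $L_2<1$. By Appendix A, $\mathcal R_\varepsilon$ has a fixed point in $[\ell,u]^d$ and has Lipschitz constant below $1$ on every bounded set. So the fixed point is unique. With $L<1$ the constant on $[\ell,u]^d$, (B.1) gives

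$$\|U_{n+1}-U_\varepsilon^*\|_\infty\le(1-(1-L)\alpha_n)\|U_n-U^*_\varepsilon\|_\infty+o(\alpha_n).$$

Hence $U_n\to U^*_\varepsilon$ and $\theta_n\to\theta^*:=P_0\phi(v[U^*_\varepsilon])$.

We use Theorem 1 of Mokkadem and Pelletier (2006) for recursions

$$U_{n+1}=U_n+\alpha_nf(U_n,\theta_n),\qquad\theta_{n+1}=\theta_n+\beta_n(h(U_n,\theta_n)+\xi_{n+1}),$$

as Wang and Zhang do. Its hypotheses hold if:

- the iterates converge almost surely to a zero of $(f,h)$, near which $f,h$ are $C^2$ with Jacobian blocks $Q_{ij}$;
- $Q_{22}$ and $H+I/(2a)$ are Hurwitz, where $H=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$;
- $\xi_n$ is a bounded martingale difference sequence whose conditional covariance converges almost surely to a constant matrix $\Gamma$.

The conclusion is $\sqrt n(U_n-U^*_\varepsilon)\Rightarrow\mathcal N(0,a\Sigma)$, where $G=-Q_{12}Q_{22}^{-1}$ and

$$\Big(H+\frac I{2a}\Big)\Sigma+\Sigma\Big(H+\frac I{2a}\Big)^{\top}=-G\Gamma G^\top.\tag{B.2}$$

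Here $f=r+\gamma\Phi(\theta)-U$ and $h=P_0\phi(v[U])-\theta$. They are smooth near the limit because $\varepsilon>0$ and the greedy actions are unique. We have $Q_{22}=-I$, $G=\gamma\nabla\Phi(\theta^*)$ and $H=\nabla\mathcal R_\varepsilon[U^*_\varepsilon]-I$. By Theorem 1, the eigenvalues of $H$ have real part at most $L_1-1<-1/(2a)$. The noise is bounded, and its conditional covariance tends to the covariance $\Gamma$ of $(\phi(v[U^*_\varepsilon](X(z))))_z$. This proves part 1.

### B.2 An Unstable Ring

Let $L_1>1$. There is an open interval of $p\in(0,p_*)$ on which

$$\gamma(1+\lambda(p))<1,\qquad 1<A<\sqrt2.\tag{B.3}$$

Fix such a $p$ and an odd $k$ with $A\cos(\pi/k)>1$. Consider the network $x_i=T_M(x_{i-1})$, $i\in\mathbb Z/k\mathbb Z$. Every state of its model has two successors, with probabilities $p$ and $1-p$. We claim that for large $M$:

- **(a)** $\mathcal R_\varepsilon$ has a unique fixed point $U^\circ$.
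- **(b)** $H=\nabla\mathcal R_\varepsilon[U^\circ]-I$ has an eigenvalue with positive real part.
- **(c)** With $\theta^\circ=P_0\phi(U^\circ)$, each state $z$ with successors $s,s'$ satisfies $\nabla\Phi(\theta^\circ(z))\cdot(\phi(U^\circ(s))-\phi(U^\circ(s')))\ne0$.

Dividing all values by $M$ replaces $(M,\varepsilon)$ by $(1,\varepsilon/M^2)$. So it suffices to treat $M=1$ and small $\varepsilon$. We begin with $\varepsilon=0$.

For (a), every solution has $x_i\le A$ for all $i$. Let $x_i$ be a smallest coordinate. If $x_{i-1}<-1$, then $x_i=Bx_{i-1}+A+B>x_{i-1}$, which is impossible. So $x_i=-Ax_{i-1}\ge-A^2>-2$. On $[-2,\infty)$ the map $T_1$ reverses signs, because $T_1(-2)=A-B>0$. Since $k$ is odd, the only solution is $x=0$.

For (b), the Jacobian of $\mathcal R$ maps into the subspace $\{U:U(e)=U(j(e))\text{ for all }e\}$. There it acts as $x_i\mapsto\gamma(1+\lambda)x_i-\gamma\lambda x_{i-1}$. So the eigenvalues of $H$ are $-1$ and

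$$-(1-\gamma-\gamma\lambda)(1+A\omega),\qquad\omega^k=1.$$

None vanishes, and $\omega=-e^{\mathrm i\pi/k}$ gives a positive real part.

For (c), the quantity is, up to sign, the derivative of $\rho^q(o,0)=-\lambda(q)o$ at $q=p$. It is nonzero because $p<p_*$.

Now let $0<\varepsilon\le1$. Since $p<1/2$, (3.1) gives $\rho^p(y,x)\ge\min\{x,y\}-\lambda|y-x|$. The largest and smallest values $\bar u,\underline u$ of a fixed point therefore obey

$$\bar u\le r_{\max}+\gamma\bar u,\qquad \underline u\ge-r_{\max}+\gamma(1+\lambda)\underline u-\gamma\lambda\bar u-\gamma\sqrt{2\delta}.$$

By (B.3), the fixed points are uniformly bounded. As $\varepsilon\to0$, they all approach the unique fixed point of $\mathcal R$. At that point the variances are positive and $H$ is invertible. The implicit function theorem gives (a) for small $\varepsilon$, and continuity gives (b) and (c).

### B.3 Almost Sure Non-convergence

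By (B.1) and (a), if $U_n$ converges, then almost surely $(U_n,\theta_n,\hat P_n)\to(U^\circ,\theta^\circ,P_0)$. Let $\Omega_{N,\eta}$ be the set of sample sequences along which this triple stays within $\eta$ of $(U^\circ,\theta^\circ,P_0)$ for all $n\ge N$. It suffices to show $\mathbb P(\Omega_{N,\eta})=0$ for one $\eta>0$ and all large $N$. Take $N$ so large that $\chi_n:=\alpha_n/\beta_n\le\eta$ for $n\ge N$.

Write $w=w^++w^-$ along the invariant subspaces of $H$ for eigenvalues with positive and nonpositive real parts. There are adapted norms and $c>0$ such that, for small $\alpha>0$,

$$|(I+\alpha H)w^+|\ge(1+3c\alpha)|w^+|,\qquad|(I+\alpha H)w^-|\le(1+c\alpha)|w^-|.$$

By (b), some coordinate vector $\mathbf e_{z_0}$ has $\mathbf e_{z_0}^+\ne0$.

**Claim.** For small $\eta$ and any $t>N$, no two sequences in $\Omega_{N,\eta}$ differ only in the sample $X_t(z_0)$.

The claim finishes the proof. Given all other samples, at most one value of $X_t(z_0)$ puts the sequence in $\Omega_{N,\eta}$. So $\mathbb P(\Omega_{N,\eta}\mid X_2,\dots,X_{t-1})\le1-p$ for every $t>N$. Lévy's zero–one law then gives $\mathbb P(\Omega_{N,\eta})=0$.

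*Proof of the claim.* Suppose two such sequences exist, and let $x_n,y_n$ be the differences of their iterates $U_n,\theta_n$. Implied constants below do not depend on $\eta,N,t,n$. Put $G=\gamma\nabla\Phi(\theta^\circ)$. By (c), for a constant $\iota\neq0$,

$$x_t=0,\qquad y_t=O(\beta_{t-1}),\qquad Gy_t=\pm\beta_{t-1}(\iota\,\mathbf e_{z_0}+O(\eta)).\tag{B.4}$$

Let $J[P]$ be the Jacobian of $U\mapsto P\phi(U)$ at $U^\circ$. It is linear in $P$, and $H=GJ[P_0]-I$. Put $J_n=J[\hat P_n]=J[P_0]+O(\eta)$ along the first sequence. For $n\ge t$ both sequences use the same sample $X_{n+1}$, so

$$\begin{aligned}x_{n+1}&=x_n+\alpha_n(Gy_n-x_n+O(\eta|y_n|)),\\ y_{n+1}&=(1-\beta_n)y_n+\big(J_{n+1}-(1-\beta_n)J_n\big)x_n+O(\eta\beta_n|x_n|).\end{aligned}$$

Set $e_n=y_n-J_nx_n$ and $D_n=|x_n|+|e_n|$. Using $\alpha_n\le\eta\beta_n$, we obtain

$$x_{n+1}=x_n+\alpha_n(Hx_n+Ge_n+O(\eta D_n)),\qquad e_{n+1}=(1-\beta_n)e_n+O(\eta\beta_nD_n).$$

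Also $|\chi_{n+1}-\chi_n|\le\eta\alpha_n$. With $w_n=x_n+\chi_nGe_n$, it follows that

$$\chi_{n+1}e_{n+1}=(\chi_n-\alpha_n)e_n+O(\eta\alpha_nD_n),\qquad w_{n+1}=(I+\alpha_nH)w_n+O(\eta\alpha_nD_n).$$

Define $W_n=|w_n^+|-\zeta|w_n^-|-\zeta\chi_n|e_n|$. By (B.4), we can fix $\zeta>0$ so that $W_t>0$ for all small $\eta$ and all $t$. Since $\chi_n\ge\alpha_n$, the last display yields

$$W_{n+1}-(1+2c\alpha_n)W_n\ge\alpha_n\big(c|w_n^+|+\zeta c|w_n^-|+\zeta|e_n|-O(\eta D_n)\big).$$

Because $D_n=O(|w_n^+|+|w_n^-|+|e_n|)$, the right side is nonnegative for small $\eta$. Hence $W_n\to\infty$, although both trajectories are bounded. This contradiction proves the claim and part 2. ∎

## C Proof of Theorem 3 and Corollary 1

Let $\mathbb F=\mathbb Q$ if $\gamma,\delta$ are rational, and $\mathbb F=\mathbb R$ otherwise. Fix $p\in\mathbb F\cap(0,p_*)$ satisfying (B.3) with $\lambda=\lambda(p)$ rational. When $\mathbb F=\mathbb Q$, this is possible because the points $p=2\delta/(t^2+2\delta)$, $t\in\mathbb Q_{>0}$, are dense in $(0,1)$ and have $\lambda(p)=(t-1)p$.

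### C.1 Arithmetic on Bounded Inputs

A *gadget* is a network with data in $\mathbb F$, some input nodes that carry no equation, and one output node. It must be acyclic apart from the self-loops of zero nodes and tent nodes. Its node values are then functions of its inputs. By (A.1) and Lemma 1, a gadget with $N$ nodes is globally $\max\{\kappa,A\}^N$-Lipschitz, whatever its rewards and offsets.

Call $f$ *realizable with size $N$* if, for every integer $R\ge1$, some gadget with at most $N$ nodes agrees with $f$ on all inputs in $[-R,R]$. Compositions of realizable functions are realizable, and their sizes add. A constant is realized by a node that points to a zero node.

**Lemma 2.** Affine functions over $\mathbb F$, $\max\{x,y\}$ and $\sqrt{\kappa^2x^2+y^2}$ are realizable. The size of $x\mapsto tx$ is bounded as $t$ ranges over a bounded subset of $\mathbb F$.

*Proof.* A tent node realizes $-Ax$. By (3.1), the node $2\gamma\lambda R+\gamma\rho^p(y+2R,x)$ realizes

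$$S(x,y)=k_1x-k_2y,\qquad k_1=\gamma(1+\lambda),\quad k_2=\gamma\lambda.$$

We have $S(S(0,x),S(y,0))=-k_1k_2(x+y)$. A complete binary tree of these gadgets computes a nonzero multiple of the sum of its leaves. Since $\lambda$ is rational, $n_1k_1=n_2k_2$ for some positive integers $n_1,n_2$. Put $k_1x$ on $n_1$ leaves, $-k_2y$ on $n_2$ leaves, and $0$ on the rest. This realizes $k_0(x-y)$ for a fixed nonzero $k_0\in\mathbb F$.

For $q\in\mathbb F\cap(0,1)$, the standard deviations cancel in

$$\gamma\rho^q(x,0)-\gamma\rho^{1-q}(x,0)=\gamma(2q-1)x.$$

So $x\mapsto tx$ is realizable with one common size for all $t\in\mathbb F$ with $|t|<\gamma|k_0|$. Composing with $j$ tent nodes extends this to $|t|<A^j\gamma|k_0|$. Since $A>1$, we obtain all scalars with the stated size bound. This gives $x-y$, and hence all affine functions.

Next, $\rho^p(x,0)=px-(p+\lambda)|x|$ yields $|x|$, and hence the maximum.

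Finally, let $q=2\delta/\kappa^2$. Let $Y$ equal $y+x$ and $y-x$ with probability $q/2$ each, and $0$ otherwise. Then $\mathbb EY=qy$ and $\mathrm{Var}\,Y=qx^2+q(1-q)y^2$. Therefore $\rho(Y)=q\big(y-\sqrt{\kappa^2x^2+y^2}\big)$. ∎

### C.2 Excluding Spurious Solutions

**Lemma 3.** Let $\mathcal F$ be a finite set of realizable functions $\mathbb R^2\to[-1,1]$. There are gadgets $\hat f$, $f\in\mathcal F$, and a constant $C$ with the following property. Take any system in which each variable has one equation, either $x_i=c_i\in[-1,1]$ or $x_i=f_i(x_{i'},x_{i''})$ with $f_i\in\mathcal F$. Form a network by making $x_i$ a constant node or the output of a copy of $\hat f_i$. Then:

1. Restriction to the nodes $x_i$ maps the solutions of the network homeomorphically onto those of the system.
2. If the network equations hold within $\eta\le1/C$, then the system holds within $C\eta$.

*Proof.* We place a limiter in front of every input. The tent map satisfies $-A|y|\le T_M(y)\le AM$. For $y\le AM$, it also satisfies $T_M(y)\ge\min\{-A^2M,By\}$. By induction, its $k$-th iterate obeys

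$$|T_M^k(y)|\le\max\{A^2M,\ AB^{k-1}|y|\}.$$

Let $k$ be even and $M=2A^k$. Choose an integer $j\ge 0$ with $t:=\gamma^{-j}A^{-k}\in[1,1/\gamma)$. A chain of $k$ tent nodes and $j$ deterministic nodes computes $\Psi=\gamma^jT_M^k$ on all of $\mathbb R$. Since $A^2<2$,

$$t\Psi(y)=y\quad(|y|\le2),\qquad|\Psi(y)|\le4+AB^{k-1}|y|\quad(y\in\mathbb R).\tag{C.1}$$

Let $g_f$ be a gadget that agrees with $f(tx,ty)$ on $[-5,5]^2$. By Lemma 2, its size can be bounded independently of $k$. So all $g_f$ have a global Lipschitz constant $\Lambda$ that does not depend on $k$. Now fix $k$ with $AB^{k-1}(2+5\Lambda)\le1$, and set

$$\hat f(x,y)=g_f(\Psi(x),\Psi(y)).$$

By (C.1), $\hat f=f$ on $[-2,2]^2$.

Suppose the network equations hold within $\eta$. At a self-loop node, this changes the value by at most $\eta/(1-\gamma-\gamma\lambda)$, by the slope bound in the proof of Lemma 1. The gadgets are fixed and otherwise acyclic. Hence there is a constant $C$ such that each $x_i$ is within $C\eta$ of $c_i$ or of $\hat f_i(x_{i'},x_{i''})$.

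Assume $C\eta\le1$, and let $m=\max_i|\Psi(x_i)|$. Since $|g_f(0,0)|\le1$, every $|x_i|\le2+\Lambda m$. Then (C.1) gives

$$m\le4+\frac{2+\Lambda m}{2+5\Lambda},$$

which forces $m\le5$. So every $g_{f_i}$ is evaluated inside $[-5,5]^2$, where its values lie in $[-1,1]$. Thus all $|x_i|\le2$, and each $\hat f_i$ agrees with $f_i$ at its inputs. This proves part 2.

Taking $\eta=0$ shows that solutions of the network solve the system. Conversely, a solution of the system lies in $[-1,1]^n$. It extends uniquely and continuously to the internal nodes of the gadgets. ∎

### C.3 Concluding Theorem 3

By Lemma 2, clipped sums and maxima are realizable. For products, introduce a variable $w$ with the equation

$$w=\Big[\sqrt{4x^2/\kappa^2+(1-w)^2}-1\Big].$$

Its right side is realizable. For $x,w\in[-1,1]$, the unclipped right side minus $w$ has the sign of $x^2/\kappa^2-w$. Since $x^2/\kappa^2\in[0,1)$, the unique solution is $w=x^2/\kappa^2$.

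Apply this to the variables $[(x_j\pm x_k)/2]$ to obtain $w_\pm$. Then $x_jx_k=[\kappa^2(w_+-w_-)]$. So every clipped circuit is equivalent to a system over one fixed finite set $\mathcal F$, with $O(n)$ auxiliary variables that depend continuously on the original ones.

Lemma 3 and the network construction of Appendix A now give the model. Only finitely many fixed gadgets are used, so the construction takes polynomial time. ∎

### C.4 Proof of Corollary 1

**Part 1.** Multiplying the rewards by a positive number multiplies the fixed points by that number. So we may assume that the given set $K$ lies in $[-1,1]^n$.

A closed semialgebraic set can be written as $K=\bigcup_j\bigcap_k\{f_{jk}\ge0\}$ with finitely many polynomials (Bochnak et al., 1998, Theorem 2.7.2). Scale each $f_{jk}$ so that the absolute values of its coefficients sum to at most $1$. On $[-1,1]^n$, an acyclic clipped circuit then computes

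$$\Delta_K(x)=\min_j\max_k\max\{0,-f_{jk}(x)\},$$

which vanishes exactly on $K$. For $x^0\in[-1,1]^n$, close the circuit with

$$x_i=\big[x_i+\Delta_K(x)\,[x_i^0-x_i]\big],\qquad i=1,\dots,n.\tag{C.2}$$

If $\Delta_K(x)>0$, the right side moves every coordinate with $x_i\ne x^0_i$ strictly toward $x_i^0$. So the solution set is $K\cup\{x^0\}$. Choose $x^0\in K$ and apply Theorem 3.

**Part 2.** Apply Lemma 3 to the system $x=[x+y]$ with $y$ constant. Let the constant be produced by the node

$$y=\gamma\lambda(p)+\gamma\rho^q(1,0)=\gamma(\lambda(p)-\lambda(q)),$$

whose two edges point to a zero node. Only the transition probability $q$ varies.

For $q\ne p$ near $p$, the fixed point is unique and has $x=\operatorname{sign}(p-q)$. For any sample size, choose two values of $q$ on opposite sides of $p$ whose sample laws are within $1/3$ in total variation. The events that an estimate of $x$ is at distance less than $1$ from $1$, respectively from $-1$, are disjoint. So the two failure probabilities sum to at least $2/3$. ∎

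## D Proof of Theorem 4

The models of Appendix C have rewards bounded by a constant that depends only on $(\gamma,\delta)$. Dividing by a rational such bound ensures $r_{\max}\le1$, and rescales fixed points and residuals by the same factor.

**Algorithms.** For $L_1<1$, run value iteration with rounding. For $L_1=1$, iterate $(1-\eta')\mathcal R$ instead. This is a $(1-\eta')$-contraction that preserves $[\ell,u]^d$, and its fixed point has residual at most $\eta'\max\{u,-\ell\}$. Take $\eta'$ to be a small constant multiple of $\eta$.

**Membership.** If $L_2<1$, then $\mathcal R$ is a Lipschitz self-map of an explicit box and can be evaluated to any precision in polynomial time. Finding a point of small residual for such a map is in PPAD (Papadimitriou, 1994).

The map is also given by a circuit over $\{+,-,\times,\max,\sqrt{\cdot}\}$ with rational constants. So the exact problem is in FIXP (Etessami and Yannakakis, 2010). The decision problems in parts 3 and 4 become existential sentences over the reals once variables are introduced for the maxima and standard deviations.

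**PPAD-hardness.** An instance of Pure-Circuit is a possibly cyclic circuit in which every node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input when it is in $\{0,1\}$.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Encode NOR by $[-2\max\{x,y\}]$, and the two outputs of PURIFY by $[4x-1]$ and $[4x+1]$. Decode $x\le-1/2$ as $0$, $x\ge1/2$ as $1$, and anything else as $\bot$. Whenever a rule prescribes an output, the encoding function equals the corresponding value $\pm1$. Moreover, $[4x-1]=-1$ for $x\le0$, and $[4x+1]=1$ for $x\ge0$.

So any assignment satisfying these equations within $1/2$ decodes to a solution. By Lemma 3(2) and Appendix A, residual $1/(2C(1+2\kappa))$ suffices before the rewards are rescaled.

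**FIXP-hardness.** Computing an exact Nash equilibrium of a three-player game is FIXP-complete (Etessami and Yannakakis, 2010). We may assume that each player has between $2$ and $n$ strategies and that payoffs lie in $[0,1/(2n^2)]$.

Let $u_{ij}(x)$ be the multilinear payoff of strategy $j$ to player $i$. It lies in $[0,1/2]$ whenever all $x_{ij}\in[0,1]$. The equations

$$x_{ij}=\max\big\{0,\big[x_{ij}+[u_{ij}(x)-y_i]\big]\big\},\qquad y_i=\Big[y_i+\frac1n\Big(\sum_jx_{ij}-1\Big)\Big]$$

form a clipped circuit of polynomial size.

If $y_i=1$, then all $x_{ij}=0$, which violates the equation for $y_i$. If $y_i=-1$, then all $x_{ij}=1$, which also violates it. Hence $|y_i|<1$ and $\sum_jx_{ij}=1$.

If $x_{ij}>0$, then $u_{ij}\ge y_i$. Every other strategy $k$ then has $x_{ik}<1$, so $u_{ik}\le y_i$. Thus $x$ is a Nash equilibrium. By Theorem 3, it is read from any fixed point by projection and scaling.

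**$\exists\mathbb R$-hardness.** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution in $[1/2,2]^n$ (Abrahamsen et al., 2018, Theorem 7). Let $K\subset[1/4,1]^n$ be its solution set divided by $2$. Then $\Delta_K$ has a rational clipped circuit of polynomial size.

For part 3, use (C.2) with $x^0=0\notin K$. There is more than one fixed point exactly when $K\ne\emptyset$.

For part 4, choose a rational $q$ with $\gamma(1+\lambda(q))\ge1$. If $L_2>1$, take $q$ near $p_*$. If $L_2=1$, then $\kappa=2/\gamma-1$ is rational, and so is $q=p_*$.

Take the network of the circuit $x_i=[x_i+0]$, $y=\Delta_K(x)$, in which $x$ ranges freely over $[-1,1]^n$. Append the node $w=\gamma\rho^q(y,w)$. By (A.3), its equation is solvable exactly when $y\le0$. So the resulting model has a fixed point if and only if $K\ne\emptyset$. ∎
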